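# Smoothness of Scaling-invariant Functions versus Smoothness of Their Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toure, Gissler, Auger and Hansen proved that a continuous scaling-invariant function $f$ on $\mathbb R^n$ can be written as $\varphi\circ p$, with $\varphi$ strictly increasing and $p$ positively homogeneous. They also gave a $C^1$ example for which the two factors cannot both be differentiable. We determine how many derivatives of $f$ are needed to guarantee factors of class $C^r$, the degree of $p$ being free. In every dimension $n\ge2$, the answer is exactly $2r^2$ for functions with a unique global argmin. It is $(1+o(1))r^3$ as $r\to\infty$ for semialgebraic functions with a global argmin that need not be unique. If either hypothesis of this second result is dropped, no finite number of derivatives suffices, even for $r=1$.

**Keywords:** scaling-invariant function · positively homogeneous function · loss of derivatives · semialgebraic function

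## 1 Introduction

We call $f:\mathbb R^n\to\mathbb R$ *scaling-invariant* (SI) with reference point $x^\star$ when
$$f(x^\star+x)\le f(x^\star+y)\iff f(x^\star+\rho x)\le f(x^\star+\rho y)$$
for all $x,y\in\mathbb R^n$ and $\rho>0$. Such functions are a standard setting for proving linear convergence of comparison-based algorithms [1]. We normalize $x^\star=0$ and $f(0)=0$, and we exclude the constant function.

A function $p$ is *positively homogeneous* of degree $\alpha>0$ (PH, or PH$_\alpha$) when $p(\rho x)=\rho^\alpha p(x)$ for all $x$ and $\rho>0$. A *decomposition* of $f$ is a pair $(\varphi,p)$ such that $p$ is PH, $\varphi$ is strictly increasing on $\mathrm{Im}(p)$, and $f=\varphi\circ p$. Any function with a decomposition is SI. We say that the decomposition is $C^r$ if $p$ is $C^r$ on $\mathbb R^n$ and $\varphi$ is $C^r$ on $\mathrm{Im}(p)$.

Toure, Gissler, Auger and Hansen show that every continuous SI function has a continuous decomposition [10, Theorem 3.1]. Related representation results appear in utility theory [4]. They then construct a $C^1$ SI function with no differentiable decomposition [10, Proposition 4.7]. This leaves open whether more smoothness of $f$ removes the obstruction, and how much more is needed.

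For a class of SI functions, we call *threshold* the least integer $k\ge1$ such that every $C^k$ function in the class has a $C^r$ decomposition. For $n\ge2$ we obtain the following values.

| Class of SI functions | Threshold | Result |
|---|---|---|
| Unique global argmin | $2r^2$ | Theorem 3.1 |
| Semialgebraic, with a global argmin | $(1+o(1))r^3$ | Theorem 4.1 |
| Semialgebraic | none | Proposition 5.1 |
| With a global argmin | none, and $C^\infty$ does not suffice | Proposition 5.2 |

The radial version of the example in [10] is the case $r=1$ of the first lower bound.

The loss comes from a conflict between the two factors. Unless $p$ is a polynomial, it needs a degree $\alpha>r$ to be $C^r$ at the origin, while $\varphi$ may keep only about $k/\alpha$ derivatives. This suggests a threshold near $r^2$. The factor $2$ and the cubic growth come from divisibility constraints on the exponents in the expansion of $\varphi$.

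Classical theorems on composite functions fix the inner function, and their loss is linear. For example, an even $C^{2r}$ function is a $C^r$ function of $t^2$ [11], and a similar statement holds for invariants of reflection groups [2]. Here the inner function must be chosen as well, and its smoothness is part of the conclusion.

For the cubic upper bound we need a quantitative variant of Joris's theorem [7], according to which a function with two coprime smooth powers is smooth. We adapt the proof by holomorphic approximation due to the MathOverflow contributor fedja [5], which already covers finite smoothness with a rough bound on the loss. That method was developed further in [8, 9].

### Notation

We write $\mathbb R_+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B(x,\rho)$ for an open ball. The letters $k,r,s$ denote positive integers. Derivatives at an endpoint of an interval are one-sided, and $\partial^I$ is a partial derivative of order $|I|$. Finite differences are denoted by
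$$\Delta_h^Ng(x)=\sum_{j=0}^N(-1)^{N-j}\binom Nj g(x+jh).$$
A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Constants $C$ may change from line to line.

## 2 Preliminaries

We use the following part of the continuous theory.

**Proposition 2.1** ([10, Corollary 2.1 and Theorem 3.1]). *Let $f$ be a continuous SI function with a global argmin. Then $f\ge0$. For any $x_0$ with $f(x_0)>0$, there is a decomposition $(\varphi_1,p_1)$ in which $\varphi_1(t)=f(tx_0)$ and $p_1\ge0$ is continuous and PH$_1$.*

We keep the notation $(\varphi_1,p_1)$ throughout. Its smoothness can fail only on the zero set of $f$.

**Lemma 2.1.** *If in addition $f$ is $C^k$, then $\varphi_1$ is $C^k$ on $\mathbb R_+$ and $p_1$ is $C^k$ on $\{p_1>0\}$.*

*Proof.* The first claim is immediate. Choose $t_0>0$ with $\varphi_1'(t_0)>0$, so that $\varphi_1^{-1}$ is $C^k$ near $\varphi_1(t_0)$. If $p_1(x)>0$, put $\rho=t_0/p_1(x)$. Then $p_1(y)=\rho^{-1}\varphi_1^{-1}(f(\rho y))$ is $C^k$ for $y$ near $x$. ∎

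The next lemma extends the uniqueness statement of [10, Theorem 3.1] to factors of different degrees.

**Lemma 2.2.** *Let $(\psi,u)$ and $(\varphi,p)$ be decompositions of $f$. There are $\beta,c_+,c_->0$ such that $p=c_+u^\beta$ on $\{f\ge0\}$ and $p=-c_-|u|^\beta$ on $\{f<0\}$.*

*Proof.* Since $\psi(0)=\varphi(0)=0$, the functions $f,u,p$ have the same sign. Let $\alpha$ and $\alpha\beta$ be the degrees of $u$ and $p$. Given $x$ and $x_0$ with $f(x)f(x_0)>0$, put $t=(u(x)/u(x_0))^{1/\alpha}$. Then $f(x)=f(tx_0)$, and hence $p(x)=p(tx_0)=p(x_0)\,(u(x)/u(x_0))^\beta$. ∎

Thus, if $f=\psi\circ u\ge0$, the decompositions of $f$ are, up to a constant rescaling,
$$\varphi(t)=\psi(t^{1/\beta}),\qquad p=u^\beta,\qquad \beta>0. \tag{1}$$

We test their smoothness with three elementary facts.

**Lemma 2.3.**

(i) *Let $g$ vanish on a closed set $Z$ and be $C^r$ outside $Z$. If its derivatives of orders $0,\dots,r$ tend to $0$ at each point of $Z$, then $g$ is $C^r$.*

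(ii) *A PH$_\alpha$ function that is $C^r$ outside the origin is $C^r$ on $\mathbb R^n$ if and only if $\alpha>r$ or it is a polynomial. In particular, $|t|^\alpha$ is $C^r$ on $\mathbb R$ if and only if $\alpha>r$ or $\alpha$ is an even integer.*

(iii) *Let $\sum c_et^e$ be a finite sum with distinct positive exponents and nonzero coefficients, or a convergent series of this form in powers of $t^{1/N}$. It is $C^r$ on some interval $[0,a)$ if and only if every exponent $e\le r$ is an integer.*

*Proof.* For (i), by induction it suffices to treat $r=1$. Given $z\in Z$ and $y\notin Z$, let $z'$ be the point of $Z\cap[z,y]$ nearest to $y$. The mean value theorem on $[z',y]$ gives $g(y)=o(\|y-z\|)$ as $y\to z$. So $\nabla g(z)=0$, and $\nabla g$ is continuous.

For (ii), a derivative of order $i$ is homogeneous of degree $\alpha-i$. If $\alpha>r$, apply (i). If $\alpha\le r$ and the function is $C^r$, its derivatives of order $\lceil\alpha\rceil$ are continuous at $0$ and have nonpositive degree. They are therefore constant.

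For (iii), differentiate term by term. The terms with $e>r$ have a $C^r$ sum by (i). If the least noninteger exponent $e$ is below $r$, the derivative of order $\lceil e\rceil$ is unbounded near $0$. ∎

Finally, by the chain rule, $\partial^I(S\circ u)$ is for $|I|\ge1$ a linear combination of products
$$S^{(j)}(u)\,\partial^{I_1}u\cdots\partial^{I_j}u,\qquad 1\le j\le|I|,\quad |I_1|+\dots+|I_j|=|I|. \tag{2}$$

## 3 Scaling-invariant Functions with a Unique Global Argmin

In this section $p_1$ vanishes only at the origin. Section 3.1 shows that $2r^2$ derivatives suffice, and Section 3.2 shows that fewer do not.

### 3.1 Sufficient Condition for a Smooth Decomposition

For $f$ of class $C^k$, Taylor's formula gives
$$\varphi_1(t)=\sum_{j\in J}c_jt^j+R(t),\qquad R^{(i)}(t)=o(t^{k-i})\quad(t\to0,\ 0\le i\le k), \tag{3}$$
where $J\subset\{1,\dots,k\}$ and all $c_j\ne0$.

**Lemma 3.1.** *Let $f$ be a $C^k$ SI function with a unique global argmin. If $J\neq\emptyset$ and $d=\gcd J$, then $p_1^d$ is a polynomial.*

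*Proof.* Compare Taylor coefficients in $t$ in the identity $f(tx)=\varphi_1(tp_1(x))$. For $j\in J$, this shows that $c_jp_1^j$ is the Taylor term of degree $j$ of $f$ at $0$, so $p_1^j$ is a polynomial. As $d$ is an integer combination of elements of $J$, the function $p_1^d$ is rational outside the origin. A positive integer power of it is a polynomial, so unique factorization shows that it is itself a polynomial. ∎

**Proposition 3.1.** *Every $C^{2r^2}$ SI function with a unique global argmin has a $C^r$ decomposition.*

*Proof.* Use (3) with $k=2r^2$, and choose a degree $\alpha$ as follows.

- If $J=\emptyset$, take $\alpha=2r$.
- If $J\ne\emptyset$ and $d\le2r$, take $\alpha=d$.
- If $J\ne\emptyset$ and $d>2r$, take $\alpha=d/m$ with $m=\lceil d/(2r)\rceil$. Since $m\ge2$, we have $d>2r(m-1)\ge rm$, so $r<\alpha\le2r$.

In each case $p=p_1^\alpha$ is a polynomial or has degree greater than $r$. It is $C^r$ by Lemmas 2.1 and 2.3(ii). The corresponding outer factor is
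$$\varphi(t)=\sum_{j\in J}c_jt^{j/\alpha}+R(t^{1/\alpha}).$$
The sum is a polynomial. By (2) and (3), the $i$th derivative of the last term is $o(t^{k/\alpha-i})$ for $i\le r$. Since $k/\alpha\ge r$, this term is $C^r$ by Lemma 2.3(i). ∎

### 3.2 A Matching Lower Bound

**Proposition 3.2.** *Let $n,r\ge2$, and define*
$$f=u+u^\lambda,\qquad u(x)=\sum_{i=1}^nx_i^{2r},\qquad\lambda=r-\frac1{4r}.$$
*Then $f$ is a strictly convex semialgebraic SI function of class $C^{2r^2-1}$ with a unique global argmin. It has no $C^r$ decomposition.*

*Proof.* The polynomial $u$ is strictly convex, and $t+t^\lambda$ is strictly increasing and convex. The function $u^\lambda$ is smooth outside the origin and has degree $2r^2-\frac12$. With Lemma 2.3(ii), this proves the first assertion.

By (1), we must rule out $p=u^\beta$ and $\varphi(t)=t^{1/\beta}+t^{\lambda/\beta}$ for every $\beta>0$. Suppose both are $C^r$. By Lemma 2.3(iii), $1/\beta$ is an integer or exceeds $r$. Also $\beta\neq1$, because $\lambda<r$ is not an integer. Hence $\beta\le\frac12$.

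The degree of $p$ is then at most $r$, so $p$ is a polynomial. Thus $P(t)=p(t,1,0,\dots,0)=(1+t^{2r})^\beta$ is a polynomial of degree at most $r$. But
$$\frac{P'(t)}{P(t)}=\frac{2r\beta\,t^{2r-1}}{1+t^{2r}}$$
has $2r$ distinct complex poles, a contradiction. ∎

**Theorem 3.1.** *For $n\ge2$ and $r\ge1$, the threshold for SI functions with a unique global argmin is $2r^2$.*

*Proof.* After Propositions 3.1 and 3.2, only the lower bound for $r=1$ remains. We use the radial version of [10, Proposition 4.7]:
$$f(x)=\psi(\|x\|),\qquad\psi(t)=\int_0^t\frac{dv}{1+\log^2v}.$$
This function is $C^1$ because $\psi'(t)\to0$ as $t\to0$. The factor $\|x\|^\beta$ is $C^1$ only if $\beta>1$, and in that case $\psi(t^{1/\beta})/t\to\infty$ as $t\to0$. ∎

## 4 Semialgebraic Scaling-invariant Functions with a Global Argmin

We now allow $f$ to vanish on a cone. A high degree then no longer ensures that $p$ is smooth. Section 4.1 shows that certain powers of $p_1$ are as smooth as $f$, Section 4.2 extracts roots from these powers, and Section 4.3 selects the root to use.

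### 4.1 Smooth Powers of the Homogeneous Factor

We use two standard facts of semialgebraic geometry (see [3]). First, semialgebraic functions are stable under composition, inversion, differentiation and maximization over semialgebraic families of compact sets. Second, a semialgebraic function on $(0,a)$ has, for small $t$, a convergent Puiseux expansion $\sum_{j\ge j_0}a_jt^{j/N}$ with $j_0\in\mathbb Z$. In particular it is $O(t^{-B})$ for some $B\ge0$.

Let $f$ be a semialgebraic $C^k$ SI function with a global argmin. Let $\lambda_0>0$ be the least exponent in the Puiseux expansion of $\varphi_1$, and put $u=p_1^{\lambda_0}$. Then $u$ is semialgebraic and $f=\psi\circ u$, where $\psi$ is $C^k$ on $(0,\infty)$ and
$$\psi(t)=\sum_{\lambda\in E}c_\lambda t^\lambda\quad\text{for small }t,\qquad c_\lambda\ne0. \tag{4}$$
The elements of $E$ are rationals with a common denominator, and $\min E=1$.

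**Lemma 4.1.** *For every $\lambda\in E$, the function $u^\lambda$ is $C^k$ on $\mathbb R^n$.*

*Proof.* By Lemma 2.1, the semialgebraic function
$$t\mapsto\max\{|\partial^Iu(x)|:\ |I|\le k,\ \|x\|\le1,\ u(x)\ge t\}$$
is finite for small $t>0$. Hence, for some $B\ge0$, we have $|\partial^Iu|\le Cu^{-B}$ on $\mathcal B(0,1)\cap\{u>0\}$ for $|I|\le k$.

Take any $A>k(B+1)$, and put $S(t)=\psi(t)-\sum_{\lambda\le A}c_\lambda t^\lambda$. Then $S^{(j)}(t)=O(t^{A-j})$ as $t\to0$. By (2), the derivatives of $S\circ u$ up to order $k$ are $O(u^{A-k(B+1)})$. So $S\circ u$ is $C^k$ on $\mathcal B(0,1)$ by Lemma 2.3(i), and so is
$$g=f-S\circ u=\sum_{\lambda\le A}c_\lambda u^\lambda.$$
For $i=0,1,\dots$, we have $g(2^{-i}x)=\sum_{\lambda\le A}(2^{-\lambda_0\lambda})^i\,c_\lambda u^\lambda(x)$. Inverting a Vandermonde matrix expresses each $u^\lambda$ with $\lambda\le A$ as a linear combination of these functions. It is therefore $C^k$ on $\mathcal B(0,1)$, and on $\mathbb R^n$ by homogeneity. Finally, $A$ can be arbitrarily large. ∎

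### 4.2 Roots of Functions with Several Smooth Powers

The two results of this section need neither homogeneity nor semialgebraicity.

The first is the variant of Joris's theorem announced in the introduction. Truncating a quotient of holomorphic approximations, correcting it by a Cauchy transform, and bounding the correction with a logarithmic loss are ideas from [5] (see [9, Sections 3 and 4]). To obtain the explicit loss we need, Step 1 below uses a differential relation between the powers where that argument uses an algebraic one.

**Proposition 4.1.** *Let $\Lambda\subset[1,\ell]$ be a finite set containing $1$. Let $u:\mathbb R^n\to\mathbb R_+$ be such that $u^\lambda$ is $C^k$ for all $\lambda\in\Lambda$. If $\beta\in(0,1]$ is an integer combination of elements of $\Lambda$ and*
$$\beta k>s(\ell+1),$$
*then $u^\beta$ is $C^s$.*

*Proof.* Choose $\theta$ with $s/\beta<\theta<k/(\ell+1)$. For small $\delta>0$ put $\varepsilon=\delta^\theta$, so that $\delta^k=o(\varepsilon^{\ell+1})$. Let $x$ range over a compact set and $e$ over the unit sphere. All estimates below are uniform in $x$ and $e$ as $\delta\to0$.

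Define $U(z)=u(x+\delta ze)$ on $[-1,1]$. We will construct a smooth function $H$ on $[-1,1]$ such that
$$|U^\beta-H|\le C\varepsilon^\beta\log(1/\varepsilon),\qquad H^{(j)}=O(1)\ \text{ for each fixed }j. \tag{5}$$

Let $P_\lambda$ be the Taylor polynomial of order $k-1$ of $U^\lambda$ at $0$, and put $P=P_1$. These polynomials have bounded coefficients. On $[-1,1]$, both $U^\lambda-P_\lambda$ and its derivative are $O(\delta^k)$. At points of $[-1,1]$ where $|P|\ge\varepsilon$, we therefore have $U\ge\varepsilon/2$ and
$$P_\lambda=U^\lambda(1+O(\varepsilon)). \tag{6}$$
If there is no such point, then $U\le2\varepsilon$ and $H=0$ satisfies (5). Otherwise, fix such a point $w$.

*Step 1: the size of $P_\lambda$ at complex points.* Let $D=\{z\in\mathbb C:|z|\le3\}$. The identity $U\,(U^\lambda)'=\lambda U'U^\lambda$ holds on $[-1,1]$, including where $U=0$. Hence
$$W_\lambda:=PP_\lambda'-\lambda P'P_\lambda=O(\delta^k)$$
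on $[-1,1]$. The same estimate holds on $D$, because $W_\lambda$ is a polynomial of bounded degree.

Let $z\in D$ satisfy $|P(z)|\ge\varepsilon$. We join $w$ to $z$ by a short path on which $|P|$ is not much smaller than $\varepsilon$. Put $\tau=1/(3k)$. For $y\in\{w,z\}$ and a root $a$ of $P$, discard the points $\zeta\in D$ for which the angle between $\zeta-y$ and $a-y$ is less than $\tau$. Each discarded set lies in a sector of radius $6$ and area $36\tau$. The total discarded area is at most $72k\tau=24<9\pi$, so some $\zeta\in D\setminus\{w,z\}$ remains.

Every point of the segment $[y,\zeta]$ is at distance at least $|y-a|\sin\tau$ from each root $a$. Thus $|P|\ge\varepsilon(\sin\tau)^k$ on the broken line $w\to\zeta\to z$, which lies in $D$ and has length at most $12$.

Continue $P^\lambda$ analytically along this line, starting from its positive value at $w$. Along the line,
$$(P_\lambda/P^{\lambda})'=W_\lambda/P^{\lambda+1}=O(\delta^k/\varepsilon^{\ell+1})=o(1).$$
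By (6), the quotient equals $1+o(1)$ at $w$. Integrating gives
$$|P_\lambda(z)|=(1+o(1))\,|P(z)|^\lambda\qquad\text{whenever }z\in D\text{ and }|P(z)|\ge\varepsilon. \tag{7}$$

*Step 2: construction of $H$.* Write $\beta=\sum_{\lambda\in\Lambda}m_\lambda\lambda$ with $m_\lambda\in\mathbb Z$, and put $G=\prod_\lambda P_\lambda^{m_\lambda}$. By (7), this rational function has no pole in $D\cap\{|P|\ge\varepsilon\}$, and $|G|\le2|P|^\beta$ there.

Fix a smooth $\chi:\mathbb C\to[0,1]$ with $\chi(v)=0$ for $|v|\le2$ and $\chi(v)=1$ for $|v|\ge3$. Let $F=\chi(P/\varepsilon)G$ where $|P|>\varepsilon$, and $F=0$ elsewhere. Then $F$ is smooth and $O(1)$ on $D$. On $[-1,1]$ we have
$$F=U^\beta+O(\varepsilon^\beta). \tag{8}$$
Indeed, where $|P|\ge3\varepsilon$ this follows from (6) and $\beta\le1$. Elsewhere, both $F$ and $U^\beta$ are $O(\varepsilon^\beta)$.

Only the cutoff contributes to $\bar\partial F$, so
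$$|\bar\partial F|\le C\varepsilon^\beta V,\qquad V=\varepsilon^{-1}|P'|\,\mathbf 1_{\{|P|\le3\varepsilon\}}.$$
We have $V\le C/\varepsilon$ on $D$. Also $\iint_DV^2\le9\pi k$ by the area formula, since $P$ is either constant or takes each value fewer than $k$ times. For $z\in[-1,1]$, it follows that
$$\iint_D\frac{V(\zeta)}{|\zeta-z|}\,dA(\zeta)\le C+C\sqrt{\log(1/\varepsilon)}. \tag{9}$$
Here we used the pointwise bound where $|\zeta-z|\le\varepsilon$, and the Cauchy–Schwarz inequality elsewhere.

Now put
$$H(z)=\frac1{2\pi i}\oint_{\partial D}\frac{F(\zeta)}{\zeta-z}\,d\zeta.$$
Each derivative of $H$ is $O(1)$ on $[-1,1]$. The Cauchy–Pompeiu formula gives
$$F(z)-H(z)=-\frac1\pi\iint_D\frac{\bar\partial F(\zeta)}{\zeta-z}\,dA(\zeta).$$
With (8) and (9), this proves (5).

*Step 3: finite differences.* Since $\beta\theta>s$, we can choose $\sigma>s$ and $\kappa>0$ with $(1+\kappa)\sigma<\beta\theta$. Choose an integer $N$ with $\kappa N\ge(1+\kappa)\sigma$. For $h=\delta^{1+\kappa}e$, estimate (5) gives
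$$|\Delta_h^Nu^\beta(x)|\le|\Delta^N_{\delta^\kappa}H(0)|+C\delta^{\beta\theta}\log(1/\delta)\le C\|h\|^\sigma.$$
Every small $h\neq0$ has this form. Lemma A.1 in the appendix shows that $u^\beta$ is $C^s$. ∎

The second result uses nonnegativity, in the manner of Glaeser [6]. It shows that two derivatives of a high root give many derivatives of the square root.

**Lemma 4.2.** *Let $0<\beta<1/r$ and $k\ge2/\beta$. If $u:\mathbb R^n\to\mathbb R_+$ is $C^k$ and $u^\beta$ is $C^2$, then $\sqrt u$ is $C^r$.*

*Proof.* Put $v=u^\beta$. Let $x$ range over the points of a compact set where $v>0$, and put $\rho=\sqrt{v(x)}$, which is bounded. For $\|h\|\le\rho$,
$$v(x+h)\le v(x+h)+v(x-h)\le2v(x)+C\|h\|^2\le C\rho^2.$$
Thus $u\le C\rho^{2/\beta}=Cu(x)$ on $\mathcal B(x,\rho)$.

On this ball, the Taylor polynomial of order $k-1$ of $u$ at $x$ is bounded by $Cu(x)+C\rho^k\le Cu(x)$. Equivalence of norms on polynomials gives $|\partial^Iu(x)|\le Cu(x)\rho^{-|I|}$ for $|I|<k$. As $r<k$, formula (2) yields
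$$|\partial^I\sqrt u(x)|\le C\rho^{1/\beta-|I|}\qquad(|I|\le r).$$
The exponent is positive, so Lemma 2.3(i) applies with $Z=\{u=0\}$. ∎

### 4.3 The Cubic Threshold

**Proposition 4.2.** *If $k>r^3+4r^2$, every semialgebraic $C^k$ SI function with a global argmin has a $C^r$ decomposition.*

*Proof.* Write $f=\psi\circ u$ as in (4). Call a rational $\beta>0$ *admissible* if every $\lambda\in E$ with $\lambda\le r\beta$ is an integer multiple of $\beta$. For such $\beta$, the function $\psi(t^{1/\beta})$ is $C^r$ on $\mathbb R_+$ by Lemma 2.3(iii). It suffices to find an admissible $\beta$ for which $u^\beta$ is $C^r$. For $r=1$, the choice $\beta=1$ works by Lemma 4.1, so assume $r\ge2$.

Put $\Lambda_1=E\cap[1,r]$ and $\Lambda_2=E\cap[1,r/2]$. By Lemma 4.1, we may use either set in Proposition 4.1. Both are finite sets of rationals containing $1$, so the integer combinations of elements of $\Lambda_i$ form a group $q_i^{-1}\mathbb Z$ for a positive integer $q_i$.

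For $q\le r$, let $b(q)=1/q$. For $q>r$, let $b(q)$ be the largest multiple of $1/q$ strictly below $1/r$. In the second case $2b(q)\ge b(q)+1/q\ge1/r$. Therefore, for all $q$,
$$b(q)\ge\frac1{2r},\qquad b(q)\,k>\frac{r^2}2+2r. \tag{10}$$
The following three cases cover all possibilities.

*Case 1: $q_1\le r$.* The exponent $\beta=1/q_1$ is admissible, since $r\beta\le r$. Moreover $\beta k\ge k/r>r(r+1)$. Proposition 4.1 with $\Lambda_1$ and $\ell=r$ shows that $u^\beta$ is $C^r$.

*Case 2: $q_2\ge2$.* Take $\beta=b(q_2)$. If $q_2\le r$, the exponents $\lambda\le r\beta$ belong to $\Lambda_2$ and are multiples of $\beta$. If $q_2>r$, there are no such exponents. So $\beta$ is admissible. By (10), $\beta k>r(r/2+1)$. Proposition 4.1 with $\Lambda_2$ and $\ell=r/2$ shows that $u^\beta$ is $C^r$.

*Case 3: $q_1>r$ and $q_2=1$.* The elements of $\Lambda_2$ are integers, so $\frac12$ is admissible. Put $b=b(q_1)<1/r$. By (10) and $r\ge2$, we have $bk>2(r+1)$. Proposition 4.1 with $\Lambda_1$ and $s=2$ shows that $u^b$ is $C^2$. Lemma 4.2 then shows that $u^{1/2}$ is $C^r$. ∎

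A sum of two monomials in $|x_1|$ and $|x_2|$ nearly attains this bound. Its behavior along one axis forces the value of $\beta$, and its behavior along the other excludes that value.

**Proposition 4.3.** *Let $n\ge2$, let $q\le r$ be an odd prime, and let $\nu$ be the even element of $\{qr-2,\,qr-1\}$. Define*
$$f=u+u^\lambda,\qquad u(x)=x_1^{2q}x_2^\nu,\qquad\lambda=r-\frac1q.$$
*Then $f$ is a nonnegative semialgebraic SI function of class $C^{qr^2-3r}$ with no $C^r$ decomposition.*

*Proof.* The function is nonnegative, semialgebraic and SI by construction. Its smoothness follows from $u^\lambda=x_1^{2(qr-1)}|x_2|^{\nu\lambda}$ and
$$\nu\lambda\ge(qr-2)(r-1/q)>qr^2-3r.$$

Suppose that $p=u^\beta$ and $\varphi(t)=t^{1/\beta}+t^{\lambda/\beta}$ are both $C^r$. As in Proposition 3.2, $1/\beta$ is an integer or exceeds $r$, and $\beta\ne1$. In particular $\beta\le\frac12$.

The restriction $p(t,1,0,\dots,0)=|t|^{2q\beta}$ is $C^r$, and $2q\beta\le q\le r$. By Lemma 2.3(ii), $q\beta$ is a positive integer. Hence $1/\beta\le q\le r$, so $1/\beta$ is an integer, and it divides $q$. Since $q$ is prime and $\beta\neq1$, we get $\beta=1/q$.

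Then $p(1,t,0,\dots,0)=|t|^{\nu/q}$. The exponent is less than $r$ and is not an integer, so this restriction is not $C^r$. ∎

**Theorem 4.1.** *Let $n\ge2$ and $r\ge3$, and let $q$ be the largest prime not exceeding $r$. The threshold $K(r)$ for semialgebraic SI functions with a global argmin satisfies*
$$qr^2-3r<K(r)\le r^3+4r^2+1.$$
*In particular, $K(r)=(1+o(1))r^3$ as $r\to\infty$.*

*Proof.* The bounds are Propositions 4.3 and 4.2. By the prime number theorem, $q/r\to1$. ∎

## 5 Scaling-invariant Functions without a Differentiable Decomposition

We show that both hypotheses of Theorem 4.1 are needed. Without a global argmin, the positive and negative parts of $f$ can require incompatible degrees.

**Proposition 5.1.** *For $n\ge2$ and $k\ge1$, the function*
$$f(x)=\begin{cases}x_1^2x_2^{2k},&x_2\ge0,\\-|x_2|^{k+1},&x_2<0,\end{cases}$$
*is a semialgebraic $C^k$ SI function. It has no decomposition in which both factors are differentiable.*

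*Proof.* All derivatives up to order $k$ of both pieces vanish on $\{x_2=0\}$, so $f$ is $C^k$. Let $u=f$ for $x_2\ge0$ and $u=-x_2^{2k+2}$ for $x_2<0$. Then $u$ is PH$_{2k+2}$, and $f=\psi\circ u$, where $\psi(t)=t$ for $t\ge0$ and $\psi(t)=-\sqrt{-t}$ for $t<0$. Thus $f$ is SI.

By Lemma 2.2, any decomposition satisfies
$$p(t,1,0,\dots,0)=c_+|t|^{2\beta},\qquad\varphi(-t)=-(t/c_-)^{1/(2\beta)}\quad\text{for }t>0\text{ in the second identity}.$$
Differentiability of $p$ requires $2\beta>1$, while differentiability of $\varphi$ requires $2\beta\le1$. ∎

Without semialgebraicity, a very flat outer factor can hide a singularity that no power removes.

**Proposition 5.2.** *For $n\ge2$, there is a nonnegative $C^\infty$ SI function such that, in every decomposition, $p$ is neither everywhere differentiable nor locally Hölder continuous.*

*Proof.* Define
$$u(x)=\frac{\|x\|}{1+\log(\|x\|/|x_1|)}$$
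for $x_1\neq0$, and $u(x)=0$ otherwise. This function is continuous, PH$_1$, and $C^\infty$ where it is positive.

For $j\ge1$, let $\chi_j(t)=\exp(-1/(t-1/j))$ for $t>1/j$, and $\chi_j(t)=0$ otherwise. The function $\chi_j\circ u$ vanishes near $\{u=0\}$, so it is $C^\infty$. Choose $c_j\in(0,2^{-j}]$ so small that the derivatives of $c_j\chi_j\circ u$ up to order $j$ are bounded by $2^{-j}$ on $\mathcal B(0,j)$. Then $\psi=\sum_jc_j\chi_j$ is strictly increasing on $\mathbb R_+$, and $f=\psi\circ u$ is a $C^\infty$ SI function.

By Lemma 2.2, every homogeneous factor of $f$ satisfies
$$p(t,1,0,\dots,0)\sim c\,\bigl(\log(1/|t|)\bigr)^{-\beta}\qquad(t\to0)$$
for some $c,\beta>0$. This restriction vanishes at $t=0$ but is not $O(|t|^a)$ for any $a>0$. ∎

## 6 Summary and Conclusion

The decomposition theorem of [10] extends to $C^r$ factors under suitable hypotheses, at a cost that is superlinear in $r$. In dimension $n\ge2$, the cost is exactly $2r^2$ derivatives for SI functions with a unique global argmin. For $r\ge2$, assuming strict convexity and semialgebraicity does not lower it. For semialgebraic SI functions with a possibly non-unique global argmin, the cost is asymptotic to $r^3$. Without semialgebraicity, or without a global argmin, there is no finite threshold.

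The case $r=1$ shows that one additional derivative removes the obstruction found in [10] when the argmin is unique. Every such $C^2$ SI function has a $C^1$ decomposition, with $p$ of some degree $\alpha$. By the chain rule and Euler's identity, it therefore satisfies the formula $\nabla f(x)\cdot x=\alpha\,\varphi'(p(x))\,p(x)$ of [10, Proposition 4.6].

We have determined the cubic threshold only asymptotically. We also leave open whether it remains valid when $p_1$ is semialgebraic but $\varphi_1$ is not.

## References

1. Auger, A., Hansen, N.: Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. SIAM J. Optim. **26**(3), 1589–1624 (2016)
2. Barbançon, G.: A Chevalley's theorem in class $C^r$. arXiv:0808.3513 (2008)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Dow, J., Werlang, S.: Homothetic preferences. J. Math. Econom. **21**, 389–394 (1992)
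5. fedja: Proof of Joris's theorem by holomorphic approximation. MathOverflow answer (2018), presented in [9]
6. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**(2), 203–210 (1963)
7. Joris, H.: Une $C^\infty$-application non-immersive qui possède la propriété universelle des immersions. Arch. Math. **39**, 269–277 (1982)
8. Nenning, D.N., Rainer, A., Schindl, G.: Nonlinear conditions for ultradifferentiability. arXiv:2102.03871 (2021)
9. Thilliez, V.: Functions with ultradifferentiable powers. arXiv:1909.00177 (2019)
10. Toure, C., Gissler, A., Auger, A., Hansen, N.: Scaling-invariant functions versus positively homogeneous functions. J. Optim. Theory Appl. (2021). arXiv:2101.03755
11. Whitney, H.: Differentiable even functions. Duke Math. J. **10**, 159–160 (1943)

## A Smoothness from Finite Differences

The following criterion is classical in the theory of Hölder–Zygmund spaces. We include a short proof of the local form used above.

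**Lemma A.1.** *Let $g$ be continuous on $\mathbb R^n$, and let $N\ge1$ and $\sigma>s$. If $\Delta_h^Ng(x)=O(\|h\|^\sigma)$ as $h\to0$, locally uniformly in $x$, then $g$ is $C^s$.*

*Proof.* Take a smooth compactly supported function $\omega$ with integral $1$, and put
$$A_\delta g(x)=g(x)-(-1)^N\int\Delta^N_{\delta y}g(x)\,\omega(y)\,dy.$$
The term $g(x)$ cancels. Hence $A_\delta$ is convolution with $\delta^{-n}\Omega(\cdot/\delta)$ for a fixed smooth compactly supported $\Omega$. Locally uniformly, $A_\delta g-g=O(\delta^\sigma)$, and therefore $A_\delta^2g\to g$.

Since convolutions commute,
$$A_\delta^2g-A_{\delta/2}^2g=(A_\delta+A_{\delta/2})(A_\delta g-A_{\delta/2}g).$$
Differentiating the outer kernels shows that the derivatives of order $i\le s$ of this function are locally $O(\delta^{\sigma-i})$. These bounds are summable over $\delta=2^{-j}$. Thus the smooth functions $A_{2^{-j}}^2g$ converge locally in $C^s$, and their limit $g$ is $C^s$. ∎
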